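# A Short Proof of Finite Solvability for a Class of Nonlinear Multiplicative Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambini and Sodini gave a finite algorithm that minimizes, over a possibly unbounded polyhedron, a strictly convex quadratic function multiplied by a real power of an affine function positive on the polyhedron. Their result is proved here by an induction on the number of constraints, followed by a single monotonicity argument valid for every exponent. The resulting algorithm works in exact real arithmetic and returns either a global minimum point or the unattained infimum. The proof uses no multipliers, no pivoting rule, no linear or quadratic programming subroutine and no nondegeneracy assumption.

**Key Words.** Multiplicative programming, fractional programming, optimal level solutions, finite algorithms.

**AMS Math. Subj. Class.** 90C20, 90C26, 90C31.

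**JEL Class. Syst.** C61, C63.

## 1. Introduction

The subject of this note is the program

$$
(1)\qquad
\begin{cases}
\min\ f(x)=h(x)\,\ell(x)^p\\
x\in X=\{x\in\mathbb R^n:\ a_i^Tx\ge b_i,\ i=1,\dots,m\}
\end{cases}
$$

with $h(x)=\frac12x^TQx+q^Tx+q_0$ and $\ell(x)=d^Tx+d_0$. Here $Q$ is symmetric positive definite, $p$ is any real number, $X$ is nonempty and $\ell>0$ on $X$. The polyhedron may be unbounded, degenerate or without vertices, and $h$ may change sign.

The main result of Cambini and Sodini [4] is that Problem (1) can be solved by a finite algorithm. As in their algorithm, we take arithmetic operations, comparisons, square roots and evaluations of $f$ to be exact.

Their proof uses the optimal level solutions method (see also [6]), in which $h$ is minimized on each level set of $\ell$. They follow the minimizer as the level increases, by means of parametric Kuhn–Tucker systems. This requires a starting solution and changes of basis, and each iteration is described in twenty-three subcases.

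The minimizer can also be followed by general methods of parametric quadratic programming, which go back to Markowitz [8]. To pass a degenerate point, Arseneau and Best [3] solve an auxiliary quadratic program. The simplest general methods we know are those of Gärtner, Giesen, Jaggi and Welsch [7] and of Adelgren [1]. They cover a wider class of parametric programs, but they rest on the Kuhn–Tucker theorem and on the finite termination of a linear complementarity solver. One can also try every set of binding constraints (see [9, Section 2.3]). That search is exhaustive, and it again recognizes the minimizers through their multipliers.

We keep the optimal level solutions, but we compute them for all levels at once and insert the constraints one at a time. There is then no starting solution to find and no basis to choose, and the computation ends because there are only $m$ constraints.

The underlying fact, that a violated constraint becomes binding once it is imposed, is classical. It is the idea behind the method of Theil and van de Panne [11], and for one fixed level our recursion is the one Seidel [10] uses for linear programming. Running an algorithm on a whole set of parameters, and splitting that set at each test, is also a known device (see for instance [2]). Our contribution is to combine these ideas into an elementary and self-contained proof of the result of [4]. We make no claim of greater speed in practice.

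Section 2 computes the optimal level solutions. Section 3 minimizes $f$ along one segment or half-line of them. Section 4 states the algorithm and proves the main theorem, which also yields the existence conditions of [4].

## 2. Theoretical Properties

Call $\ell(x)$ the *level* of $x$. Let $P$ be a polyhedron and $\xi\in\ell(P)$. Since $h$ is coercive and strictly convex, it has exactly one minimum point on $\{x\in P:\ell(x)=\xi\}$. This point is the *optimal level solution* $x_P(\xi)$. For $\xi\notin\ell(P)$ we leave $x_P(\xi)$ undefined. Since $\ell>0$ on $X$, we have

$$
(2.1)\qquad f(x)\ge f\big(x_X(\ell(x))\big)\qquad\text{for all }x\in X .
$$

We first compute $x_P$ when $P$ is an affine set. The formula is standard, and the case $P=\mathbb R^n$ is [4, Lemma 2.2].

**Lemma 2.1** Let $S=x_0+\operatorname{range}Z$, where $Z$ has linearly independent columns. Put $W=Z(Z^TQZ)^{-1}Z^T$, with $W=0$ if $S$ is a point, and

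$$
u=x_0-W(Qx_0+q),\qquad v=Wd .
$$

i) If $v=0$, then $\ell(S)=\{\ell(u)\}$ and $x_S(\ell(u))=u$.

ii) If $v\ne0$, then $\ell(S)=\mathbb R$ and $x_S(\xi)=u+\dfrac{\xi-\ell(u)}{d^Tv}\,v$.

*Proof.* From $Z^TQW=Z^T$ we get $Z^T(Qu+q)=0$ and $Z^TQv=Z^Td$. The points of $S$ are the points $u+w$ with $w\in\operatorname{range}Z$, and they therefore satisfy

$$
h(u+w)=h(u)+\tfrac12w^TQw,\qquad \ell(u+w)=\ell(u)+v^TQw .
$$

This gives i). If $v\neq0$, use the inner product defined by $Q$. The shortest vector having a prescribed inner product with $v$ is a multiple of $v$. Since $v\in\operatorname{range}Z$ and $d^Tv=v^TQv>0$, this gives ii). ♦

The next lemma describes the effect of one more constraint.

**Lemma 2.2** Let $P$ be a polyhedron, let $\xi\in\ell(P)$ and $y=x_P(\xi)$, and put

$$
P^{\ge}=P\cap\{x:a^Tx\ge b\},\qquad P^{=}=P\cap\{x:a^Tx=b\}.
$$

i) If $a^Ty\ge b$, then $x_{P^\ge}(\xi)=y$.

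ii) If $a^Ty<b$, then $x_{P^\ge}(\xi)=x_{P^=}(\xi)$, or both sides are undefined.

*Proof.* Part i) is immediate. In ii), if $P^\ge$ has no point of level $\xi$, then neither has its subset $P^=$. Otherwise let $x=x_{P^\ge}(\xi)$. The segment from $y$ to $x$ contains a point $x'\in P^=$, which has level $\xi$. By convexity, $h(x')\le\max\{h(y),h(x)\}=h(x)$. Uniqueness of the optimal level solution in $P^\ge$ forces $x'=x$. Thus $x$ belongs to the smaller set $P^=$, and it is optimal there too. ♦

These two lemmas determine $x_X$. Let $H_k=\{x:a_k^Tx=b_k\}$, and let $X_k$ be the polyhedron defined by the first $k$ constraints, so that $X_0=\mathbb R^n$ and $X_m=X$.

A *path* is a finite list of affine maps $\xi\mapsto r+\xi w$, called *pieces*, defined on pairwise disjoint nonempty intervals. The intervals may be of any type, including single points. In the following procedure $S$ is an affine set, possibly empty, $0\le k\le m$, and $T$ is a finite union of intervals.

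> **Procedure** $\mathrm{Path}(S,k,T)$
>
> 1. If $S$ or $T$ is empty, return the empty list.
> 2. If $k=0$, return the map $x_S$ of Lemma 2.1, restricted to $T\cap\ell(S)$.
> 3. Otherwise compute $y=\mathrm{Path}(S,k-1,T)$ and
> $$T'=\{\xi:\ y(\xi)\text{ is defined and }a_k^Ty(\xi)<b_k\}.$$
> Return the part of $y$ outside $T'$, together with $\mathrm{Path}(S\cap H_k,\,k-1,\,T')$.

Gaussian elimination decides whether $S$ is empty and otherwise provides $x_0$ and $Z$. The set $T'$ is found by solving one linear inequality in $\xi$ on each piece of $y$.

**Theorem 2.1** $\mathrm{Path}(S,k,T)$ stops after finitely many operations. It returns a path equal to the restriction of $x_{S\cap X_k}$ to $T\cap\ell(S\cap X_k)$.

*Proof.* We use induction on $k$. Step 1 is clearly correct, and Lemma 2.1 settles the case $k=0$.

Let $k\ge1$ and $P=S\cap X_{k-1}$. By induction, the first call stops and returns $x_P$ on $T\cap\ell(P)$ as a path. Hence $T'$ is a finite union of intervals, and the part of $y$ outside $T'$ is a path. By induction again, the second call stops and returns $x_{P\cap H_k}$ on $T'\cap\ell(P\cap H_k)$.

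The output is correct on $T'$ by Lemma 2.2 ii), and on the rest of $T\cap\ell(P)$ by Lemma 2.2 i). At the other levels of $T$ nothing is returned, and $x_{S\cap X_k}$ is undefined there because $S\cap X_k\subseteq P$. ♦

Since $\ell>0$ on $X$, the call $\mathrm{Path}(\mathbb R^n,m,(0,+\infty))$ returns the whole of $x_X$.

## 3. An optimality condition along a piece

Fix a piece $\xi\mapsto r+\xi w$ of $x_X$, and let $J$ be the closure of its interval. Since $X$ is closed, $r+\xi w$ is feasible and has level $\xi$ for every $\xi\in J$. In particular $J\subset(0,+\infty)$, so $J$ has a least element. On $J$ we have, as in [4, Section 3],

$$
z(\xi):=f(r+\xi w)=\xi^p(\alpha\xi^2+\beta\xi+\gamma),
$$

where $\alpha=\frac12w^TQw$, $\beta=w^T(Qr+q)$ and $\gamma=h(r)$. Its derivative is

$$
z'(\xi)=\xi^{p-1}g(\xi),\qquad g(\xi)=(p+2)\alpha\xi^2+(p+1)\beta\xi+p\gamma .
$$

If $J$ is unbounded, then $w\ne0$ because the level varies along the piece. So $\alpha>0$, and

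$$
(3.1)\qquad \omega:=\lim_{\xi\to+\infty}z(\xi)=
\begin{cases}
+\infty&\text{if }p>-2,\\
\alpha&\text{if }p=-2,\\
0&\text{if }p<-2 .
\end{cases}
$$

**Definition 3.1** The *candidate levels* of the piece are the finite endpoints of $J$ and, unless $g\equiv0$, the roots of $g$ in $J$. The corresponding feasible points $r+\xi w$ are its *candidates*.

Every piece has at least one and at most four candidates.

**Lemma 3.1** Let $\xi\in J$. Then $z(\xi)\ge z(c)$ for some candidate level $c$, or else $J$ is unbounded and $z(\xi)>\omega$.

*Proof.* If $z$ is constant on $J$, take $c=\min J$. Otherwise the candidate levels cut $J$ into closed intervals, on each of which $z$ is strictly monotone. Choose one that contains $\xi$. If it is bounded, or if $z$ increases on it, then $z$ is least at one of its finite endpoints. In the remaining case $z$ decreases strictly to $\omega$ on a half-line, so $z(\xi)>\omega$. ♦

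## 4. A finite algorithm for Problem (1)

> **Algorithm**
>
> 1. Compute $x_X=\mathrm{Path}(\mathbb R^n,m,(0,+\infty))$.
> 2. Among the candidates of all the pieces, choose a point $x^*$ with the least value of $f$.
> 3. If some piece is unbounded, compute $\omega$ from (3.1). Otherwise set $\omega=+\infty$.
> 4. If $f(x^*)\le\omega$, return $x^*$. Otherwise report that the infimum is $\omega$ and is not attained.

Step 3 is unambiguous, since at most one of a family of disjoint intervals in $(0,+\infty)$ is unbounded.

**Theorem 4.1** Under the assumptions of Section 1, the algorithm solves Problem (1) in finitely many exact operations:

i) if $f(x^*)\le\omega$, then $x^*$ is a global minimum point;

ii) if $f(x^*)>\omega$, then $\inf_Xf=\omega$, and this infimum is approached along the unbounded piece but is not attained.

*Proof.* By Theorem 2.1, Step 1 is finite and produces finitely many pieces, so the other steps are finite too. By (2.1) and Lemma 3.1, every $x\in X$ satisfies

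$$
(4.1)\qquad f(x)\ge f(x^*)\qquad\text{or}\qquad f(x)>\omega .
$$

If $f(x^*)\le\omega$, both alternatives give $f(x)\ge f(x^*)$, which proves i). If $f(x^*)>\omega$, both give $f(x)>\omega$. In that case $\omega$ is finite, so it is the limit of $f$ along the unbounded piece, which lies in $X$. This proves ii). ♦

The proof of the main result is now complete. The existence conditions of [4, Theorem 2.2], obtained there from a theorem on recession functions, follow at once.

**Corollary 4.1** The infimum of Problem (1) is finite. It is attained if $p>-2$, and also if $f(x)\le0$ for some $x\in X$.

*Proof.* The infimum is $\min\{f(x^*),\omega\}$, and $\omega\ge0$. If $p>-2$, then $\omega=+\infty$ and Theorem 4.1 i) applies. If $f(x)\le0$, then (4.1) gives $f(x^*)\le f(x)\le\omega$, and it applies again. ♦

**Remark 4.1** The algorithm uses Lemma 2.1 at most $\sum_{j=0}^{n}\binom mj$ times. Indeed, the second recursive call gets past Step 1 only if $T'$ and $S\cap H_k$ are both nonempty. In that case $S\not\subseteq H_k$, so $\dim(S\cap H_k)=\dim S-1$. Induction on $k$ and Pascal's rule then bound the number of uses within $\mathrm{Path}(S,k,T)$ by $\sum_{j=0}^{\dim S}\binom kj$.

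**Remark 4.2** The local optimality tests, stopping criteria and generalized convexity results of [4] were not needed. The pseudoconvexity statements of [4, Theorem 2.3] also have a short proof, using the auxiliary function familiar from fractional programming [5].

Let $x\in X$ satisfy $p(p+1)f(x)\le0$, and put $\psi=h-f(x)\,\ell^{-p}$. Its Hessian $Q-p(p+1)f(x)\,\ell^{-p-2}dd^T$ is positive definite on $X$. If $y\in X$, $y\ne x$ and $f(y)\le f(x)$, then $\psi(y)\le0=\psi(x)$, and strict convexity gives

$$
\nabla f(x)^T(y-x)=\ell(x)^p\,\nabla\psi(x)^T(y-x)<0 .
$$

We end with one example for each outcome of Theorem 4.1.

**Example 1** Take the first example of [4]:

$$
h(x)=\tfrac32x_1^2+x_1x_2+x_2^2-2x_1+x_2-4,\qquad \ell(x)=x_1+2x_2+1,\qquad p=3,
$$

$$
x_1\ge0,\qquad x_2\ge0,\qquad 5x_1-10x_2\ge-2,\qquad -x_1+3x_2\ge-4 .
$$

With no constraints, the path is $(1,\ \xi/2-1)$ for $\xi>0$. The constraints then act as follows.

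- The first is never violated.
- The second is violated for $\xi<2$. On the line $x_2=0$ we obtain $(\xi-1,0)$, and the first constraint removes the levels $\xi<1$.
- The third is violated for $\xi>17/5$. On its boundary line we obtain $(\xi/2-7/10,\ \xi/4-3/20)$, which satisfies the first two constraints at these levels.
- The fourth is never violated.

The result is the following path.

| Levels | $x_X(\xi)$ | $h(x_X(\xi))$ |
|---|---|---|
| $[1,2)$ | $(\xi-1,\ 0)$ | $\frac32\xi^2-5\xi-\frac12$ |
| $[2,\frac{17}5]$ | $(1,\ \frac\xi2-1)$ | $\frac14\xi^2-\frac{11}2$ |
| $(\frac{17}5,+\infty)$ | $(\frac\xi2-\frac7{10},\ \frac\xi4-\frac3{20})$ | $\frac9{16}\xi^2-\frac{17}8\xi-\frac{151}{80}$ |

The candidate levels are $1$, $2$, $17/5$ and $(68+\sqrt{8701})/45\approx3.584$. The corresponding values of $f$, to two decimals, are $-4$, $-36$, $-102.58$ and $-104.88$. Since $\omega=+\infty$, the last candidate $x^*\approx(1.092,\ 0.746)$ is a global minimum point.

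The report [4] gives $(1,7/10)$ instead. The difference comes from an arithmetic slip there in evaluating $h(1,7/10)$, which equals $-2.61$.

**Example 2** Keep these data, except that $q_0=4$ and $p=-3$. The path is unchanged. Now $h\ge5/2$ on $\mathbb R^2$, so $f(x^*)>0=\omega$. The infimum is $0$ and is not attained.
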